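# The Price of Fixed Transmission Powers in Planar Wireless Networks With Known Link Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link scheduling under physical interference has two variants: a link may adjust its power in every time slot, or it must keep one power throughout. We determine how much throughput separates the two when the fixed powers may be chosen with knowledge of the link rates. Links lie in the Euclidean plane, the path-loss exponent $\kappa>2$ and the SINR threshold $\sigma>1$ are constants, and powers have no upper limit. Every rate vector on $n$ links that can be served with adjustable powers can be served, after scaling down by $O(\sqrt{\log\log n})$, with one fixed power per link. This factor is tight, even on a line. In terms of the ratio $\Delta$ between the longest and the shortest link, the worst-case loss is $\Theta(\sqrt{\log\log\log\Delta})$. In terms of the number $h$ of dyadic rate classes, it is $\Theta(h)$. To our knowledge, the best previous bound in terms of $\Delta$ was $O(\log\log\Delta)$, and no superconstant lower bound was known.

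## I. Introduction

A wireless network on a shared channel must decide which links transmit in each time slot, and at what power. Under the physical interference model, a transmission succeeds when its signal-to-interference-plus-noise ratio (SINR) reaches a threshold, so the two decisions are coupled.

Zhou, Li, Liu, Li and Xu [1] study throughput maximization in two variants of this model. In one, powers are adjusted from slot to slot. In the other, the powers are fixed, but need not be equal or follow any formula. They approximate each variant against its own optimum. This leaves the question of how far apart the two optima are. A designer who knows the long-term link rates can tune the powers once and leave the rest to the scheduler. How much more could be gained by changing them in every slot?

Earlier comparisons concern *oblivious* powers, which depend only on link length. These lose a factor $\Theta(\log\log\Delta)$ in the worst case, and the loss can be $\Omega(n)$ [2]–[5]. Those lower bounds do not answer our question. Every link in them transmits once, so the powers of an optimal schedule already form a fixed assignment. The difficulty comes from unequal rates, because a busy link must then coexist with many different sets of less busy links.

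We call the ratio between the two optima the *price of fixed power*. For planar links with $\kappa>2$, $\sigma>1$ and unlimited powers, we prove the following.

1. The price is $O(\sqrt{\log\log g})$, where $g\le\min\{n,\,2+\log\Delta\}$ is the number of nonempty length classes (Theorem 2).
2. The price is $O(h)$, where $h$ is the number of nonempty rate classes (Theorem 1).
3. Both bounds are tight, already on a line (Theorem 3). In particular, fixed powers cannot guarantee a constant fraction of the adjustable-power throughput, however well they are tuned.

The upper bound has three ingredients.

1. Links of nearly equal rate are partitioned into few feasible sets, so each needs only one power.
2. Links of small rate are grouped into *beams*. The links of a beam follow a common power law that is close to uniform or to linear power.
3. Beams are scaled against each other by the iterative power assignment of [6], [1], applied to time-averaged interference.

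Treating rates above $2^{-7\gamma}$ by the first method costs $O(\gamma)$. Treating the others by beams costs $O(\log\log g/\gamma+\log^*g)$. The square root comes from balancing the two.

Section II gives the model, and Section III collects properties of feasible sets. Section IV treats similar rates. Section V constructs beams, and Section VI assigns their powers. Section VII proves the lower bound. Sections VIII and IX discuss related works and conclude.

**Table I. Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\kappa,\sigma,\xi$ | path-loss exponent, threshold, noise | $g,h$ | length diversity, rate diversity |
| $\ell_i,\lambda_i$ | length and rate of link $i$ | $p_i,u_i$ | power, received signal |
| $z_r$ | side of a cell of rank $r$ | $r_i,Q_i,\pi_i$ | rank, top cell and path of link $i$ |

## II. Models and Preliminaries

### A. Network model

Let $E$ be a set of $n$ links in the Euclidean plane. Link $i$ has sender $s_i$, receiver $t_i$ and length $\ell_i=d(s_i,t_i)>0$. We write $d(i,j)$ for the least distance between an endpoint of $i$ and an endpoint of $j$.

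A power assignment $p$ gives each link a positive power, with no upper limit. The signal of link $j$ is $u_j=p_j/\ell_j^\kappa$. A set $S$ is *$p$-feasible* if

$$u_j\ \ge\ \sigma\Big(\xi+\sum_{i\in S\setminus\{j\}}\frac{p_i}{d(s_i,t_j)^\kappa}\Big)\qquad\text{for all }j\in S .$$

It is *feasible* if it is $p$-feasible for some $p$. The *relative interference* of $i$ on $j$ is $I(i,j)=p_i/(u_j\,d(s_i,t_j)^\kappa)$.

All results assume $\kappa>2$, $\sigma>1$ and $\xi\ge0$. Constants, including those hidden in asymptotic notation, depend only on $\kappa$ and $\sigma$. Logarithms are binary, and $x^+=\max\{x,0\}$.

### B. Problem definition

Each link has a rate $\lambda_i>0$. A *schedule* is a finite list of link sets with nonnegative durations, and its length is their sum. It *serves* $\lambda$ if each link $i$ is active for total time at least $\lambda_i$. We compare two quantities.

- $T_{\rm adj}(\lambda)$ is the least length of a schedule of feasible sets that serves $\lambda$. Each set may use its own powers.
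- $T_{\rm fix}(\lambda)$ is the least length of such a schedule whose sets are all $p$-feasible for one assignment $p$. This assignment may depend on $E$ and $\lambda$.

The **price of fixed power** is $T_{\rm fix}(\lambda)/T_{\rm adj}(\lambda)$. The rate vectors that can be served in unit time form the capacity region, whose interior is stabilized by maximum weight scheduling [7]. The price is therefore the factor by which the sustainable multiple of $\lambda$ drops when powers are fixed.

The *length diversity* $g(E)$ is the number of distinct values of $\lfloor\log\ell_i\rfloor$, as in [8]. The *rate diversity* $h(\lambda)$ is the number of distinct values of $\lfloor\log\lambda_i\rfloor$.

We use two simple facts. If $E$ is partitioned, then $T_{\rm fix}$ is at most the sum of its values on the parts. Also, a random set containing each link $i$ with probability at least $\lambda_i/T$ is equivalent to a schedule of length $T$ that serves $\lambda$.

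## III. Properties of Feasible Sets

### A. Distance separation

For two links, let $w(j,k)=\big(\ell/(\ell+d(j,k))\big)^\kappa$, where $\ell=\min\{\ell_j,\ell_k\}$. Necessary conditions of the following kind appear in [6], [9].

**Lemma 1.** *If $S$ is feasible and $j\in S$, then*

$$\sum_{k\in S\setminus\{j\}}\Big(\frac{\ell_j\ell_k}{d(s_j,t_k)\,d(s_k,t_j)}\Big)^\kappa\le1. \tag{1}$$

*Consequently, the sum of $w(j,k)$ over all $k\in S\setminus\{j\}$ with $d(j,k)\le64\max\{\ell_j,\ell_k\}$ is $O(1)$.*

*Proof.* Under powers that make $S$ feasible, the term of $k$ equals $I(j,k)I(k,j)\le I(k,j)$. These values sum to at most $1$.

Let $\ell\le\ell'$ be the two lengths and let $d=d(j,k)$. The denominator in (1) is at most $(d+\ell)(d+2\ell')$. So if $d\le64\ell'$, the term is at least $66^{-\kappa}w(j,k)$. ∎

### B. Nested grids

Call a link set *aligned* if there are nested grids of half-open square cells, with sides $z_1>z_2>\cdots$ and $z_{r+1}\le z_r/1024$, such that each link $i$ has a *rank* $r_i$ with the following properties:

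- $z_{r_i}/8\le\ell_i<z_{r_i}/4$;
- $s_i$ is within $z_{r_i}/100$ of the center of a cell $Q_i$ of side $z_{r_i}$.

We call $Q_i$ the *top cell* of $i$. It contains both endpoints, at distance more than $z_{r_i}/5$ from its boundary. A cell of side $z_r$ has rank $r$.

**Lemma 2.** *$E$ can be partitioned into $O(1)$ aligned sets, each with at most $g(E)$ ranks.*

*Proof.* Give link $i$ the side $2^{\lfloor\log\ell_i\rfloor+3}$, and split the links by the exponent modulo $10$. Within one part, the sides have the form $z\cdot1024^m$.

For each $v\in\{0,\dots,1022\}^2$, the grids with vertex sets $z\cdot1024^m(\mathbb Z^2+v/1023)$ are nested. For each link, some $v$ puts its sender within $1/100$ of a side from a cell center in the link's own grid. Split by $v$, and discard the grids whose side is not used. ∎

For an aligned set, the cells that contain endpoints form a forest under inclusion. Let $\pi_i$ consist of $Q_i$ and all smaller cells containing $s_i$ or $t_i$. No smaller cell contains both endpoints. Thus $\pi_i$ is the path in the forest between the leaf of $s_i$ and the leaf of $t_i$.

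**Lemma 3.** *Let the links be aligned and let $T_{\rm adj}\le1$. For any point $o$ and rank $r$, the links of rank at most $r$ with an endpoint within $4z_r$ of $o$ have total rate $O(1)$. In particular, the links whose paths contain a given cell have total rate $O(1)$.*

*Proof.* Two such links satisfy $d(j,k)\le8z_r\le64\min\{\ell_j,\ell_k\}$. By Lemma 1, a feasible set contains $O(1)$ of them. ∎

We also need the standard packing bound for $\kappa>2$ (see [3], [1]). For a point $v$, a rank $r$ and $t\ge1$, summing over annuli gives

$$\sum_{Q\text{ of rank }r:\ d(v,Q)\ge tz_r}\Big(\frac{z_r}{d(v,Q)}\Big)^\kappa=O(t^{2-\kappa}). \tag{2}$$

### C. Iterative power assignment

The next argument is due to Kesselheim [6]. Zhou et al. [1] use it without ordering the links by length. We state it for blocks of links.

**Lemma 4.** *Let $B_1,\dots,B_N$ be disjoint nonempty link sets, and let $m\ge1$. Let numbers $A(a,j)>0$ be given for all indices $a$ and links $j$, with $A(b,j)=1$ for $j\in B_b$. Put $A(a,B_k)=\max_{j\in B_k}A(a,j)$. Suppose that for all $a,b$ and all $j\in B_b$,*

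$$\sum_{k>\max\{a,b\}}A(a,B_k)\,A(k,j)\le\frac{A(a,j)}{2m^2}. \tag{3}$$

*Then there are $q_1,\dots,q_N>0$ with $\sum_{a\ne b}q_aA(a,j)\le3q_b/m$ for all $b$ and all $j\in B_b$.*

*Proof.* Set $q_1=1$, and $q_k=m\sum_{a<k}q_aA(a,B_k)$ for $k\ge2$. Fix $j\in B_b$. Let $Y$ and $X$ be the sums of $q_aA(a,j)$ over $a<b$ and over $a>b$, respectively. Then $Y\le q_b/m$. Substituting the definition of $q_k$ and using (3),

$$X=m\sum_aq_a\sum_{k>\max\{a,b\}}A(a,B_k)A(k,j)\le\frac{Y+q_b+X}{2m}\le\frac{q_b}m+\frac X2 .$$

Hence $X\le2q_b/m$. ∎

**Corollary 1** (essentially [6]). *There is a constant $c_1\in(0,1]$ such that a link set is feasible whenever it has an ordering in which every link $j$ satisfies*

$$\sum_{k\text{ after }j}\big(\ell_k/d(j,k)\big)^\kappa\le c_1. \tag{4}$$

*Proof.* Use single links as blocks, with $A(i,j)=(\ell_i/d(s_i,t_j))^\kappa$. Let $k$ come after $i$ and $j$, where possibly $i=j$. Since $\ell_k\le d(i,k)$, we have $d(s_i,t_j)\le3\max\{d(s_i,t_k),d(s_k,t_j)\}$. Therefore

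$$A(i,k)A(k,j)\le3^\kappa A(i,j)\Big[\big(\ell_k/d(i,k)\big)^\kappa+\big(\ell_k/d(j,k)\big)^\kappa\Big].$$

For small $c_1$, this gives (3) with $m=6\sigma$. Under the powers $q_i\ell_i^\kappa$, every link has total relative interference at most $1/(2\sigma)$. Scaling all powers up overcomes the noise. ∎

## IV. Fixed Powers for Links With Similar Rates

We read a conflict graph off an adjustable-power schedule and color it.

**Lemma 5.** *Let the links be aligned, with $T_{\rm adj}\le1$ and all rates in $[\mu,2\mu]$. Then they can be partitioned into $O(1/\mu)$ feasible sets, and so $T_{\rm fix}=O(1)$.*

*Proof.* In a feasible set, the pairs with $d(j,k)<\min\{\ell_j,\ell_k\}$ form a graph of bounded degree, by Lemma 1. So every set of the schedule splits into $O(1)$ sets without such pairs. This gives a random feasible set $\mathcal S$ without such pairs, with $\Pr[j\in\mathcal S]=\Omega(\mu)$ for all $j$.

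Say that $k$ *covers* $i$ if $r_k<r_i$ and $d(i,k)\le\ell_k$. The *guard* of $i$ is the nearest link of $\mathcal S$ that covers $i$, if there is one, with ties broken by index. Say that $j$ *blocks* $i$ if

$$\Pr[\,j\text{ is the guard of }i\mid j\in\mathcal S\,]\ge1/2 .$$

A link has at most one guard in each outcome, so it has $O(1/\mu)$ blockers. By Lemma 3, $O(1/\mu)$ links share its top cell. Color the links greedily by increasing rank with $O(1/\mu)$ colors, so that each differs from its blockers and from the other links with its top cell.

Let $X$ be a color class and let $j\in X$. We claim that

$$\sum_{i\in X\setminus\{j\},\ r_i\ge r_j}\big(\ell_i/d(i,j)\big)^\kappa=O(1). \tag{5}$$

Links of rank $r_j$ lie well inside distinct cells, so by (2) they contribute $O(1)$. Links of rank $r>r_j$ that $j$ does not cover contribute $O((z_r/\ell_j)^{\kappa-2})$, again by (2). These bounds sum to $O(1)$.

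Since $j$ blocks no link of $X$, the links that it covers contribute at most

$$2\,\mathbb E\Big[\sum_{k\in\mathcal S\setminus\{j\}}\ \sum_{i\in X_k}\big(\ell_i/d(i,j)\big)^\kappa\ \Big|\ j\in\mathcal S\Big].$$

Here $X_k$ consists of the links of $X$ that are covered by $j$ and have guard $k$.

Fix $k$ with $X_k\neq\emptyset$, and put $\ell=\min\{\ell_j,\ell_k\}\le d(j,k)$. Each $i\in X_k$ has $d(i,k)\le d(i,j)$, so

$$d(j,k)\le2d(i,j)+\ell_i\le3\ell_j .$$

As $\ell_i\le\ell/2$, this also gives $d(i,j)\ge d(j,k)/4$. Every link of $X_k$ is covered by the shorter of $j$ and $k$. Hence $O((\ell/z_r)^2)$ of them have rank $r$, and $\sum_{i\in X_k}\ell_i^\kappa=O(\ell^\kappa)$. The inner sum is therefore $O((\ell/d(j,k))^\kappa)=O(w(j,k))$. Lemma 1 now proves (5).

Order $X$ by rank, and process it in reverse order using $C$ subclasses. Put each link $j$ into the subclass whose current members contribute least to (5). For a large constant $C$, every subclass satisfies (4) and is feasible.

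Each link belongs to one subclass and so receives one power. Run each subclass for time $2\mu$. ∎

**Theorem 1.** *For every planar link set and rate vector, $T_{\rm fix}(\lambda)=O(h(\lambda))\cdot T_{\rm adj}(\lambda)$.*

*Proof.* Split the links into rate classes, and scale $\lambda$ so that $T_{\rm adj}=1$. Apply Lemmas 2 and 5 to each class. ∎

## V. Grouping Links With Small Rates Into Beams

In this section and in Sections VI-A and VI-B, the links are aligned, $T_{\rm adj}\le1$, and $g\ge2^{16}$ is an upper bound on the number of ranks. We fix $\delta\in(0,1/4]$ and $K\ge1$, and assume that all rates are at most $1/K$.

**Definition 1.** A *beam* is a nonempty link set $B$ with a scale $L\in[1,\infty]$ and an orientation, *outward* or *inward*, that satisfies three conditions.

**(B1)** Some link of $B$ has a top cell $Q_B$ that contains all links of $B$. Let $r_B$ and $z_B$ be its rank and side. The *depths* $y_i=r_i-r_B$ satisfy $y_i\le L^{1+\delta}$.

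**(B2)** For all $i,j\in B$, we have $d(s_i,t_j)\ge\ell_j/2$ if $B$ is outward, and $d(s_i,t_j)\ge\ell_i/2$ if $B$ is inward.

**(B3)** Define *base powers*

$$\hat p_i=z_B^\kappa\,2^{-y_i/L}\ \ \text{(outward)},\qquad \hat p_i=\ell_i^\kappa\,2^{y_i/L}\ \ \text{(inward)}.$$

The rates of $B$ are served by a schedule of length at most $C_0/K$. In each of its sets, the ranks are pairwise at least $L$ apart, and every link has total relative interference at most $1/(4\sigma)$ under $\hat p$.

Here $C_0$ is a sufficiently large constant. If $L=\infty$, then $y_i/L=0$ and the sets in (B3) are single links. Writing $\hat u_j=\hat p_j/\ell_j^\kappa$, we have

$$\frac{\hat p_i}{\hat u_j}=\begin{cases}\ell_j^\kappa\,2^{(y_j-y_i)/L}&\text{(outward)},\\ \ell_i^\kappa\,2^{(y_i-y_j)/L}&\text{(inward)}.\end{cases} \tag{6}$$

The *footprint* of $B$ is the set of cells of rank at least $r_B$ that contain an endpoint of $B$. We want a partition into beams in which each cell lies in $O(K)$ footprints.

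### A. Links through a common cell

**Lemma 6.** *Let $G$ be a set of links whose paths all contain a cell $Q^*$. For a cell $Q$, let $G_Q=\{i\in G:Q\in\pi_i\}$, and let $\lambda(G_Q)$ be its total rate. Then $G$ can be partitioned into beams so that each cell $Q$ lies in $O(K\lambda(G_Q)+\sqrt K)$ footprints, and in none if $G_Q=\emptyset$.*

*Proof.* Treat three parts separately: the links with $Q_i=Q^*$, the other links with $s_i\in Q^*$, and the other links with $t_i\in Q^*$. In each of the first two parts, $d(s_i,s_j)\le\ell_j/2$ for all $i,j$, which gives the outward form of (B2). In the third, $d(t_i,t_j)\le\ell_i/2$, which gives the inward form.

All top cells contain $Q^*$, so they are nested. Thus any nonempty subset of one part with rate at most $2/K$ is a beam with $L=\infty$. Its footprint is the union of its paths, because the path of a link of least rank contains every cell between $Q_B$ and $Q^*$.

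Order the leaves of the tree containing $Q^*$ depth-first. Sort the part by the leaves of the senders, and cut it into consecutive *slabs* of rate in $[1/\sqrt K,2/\sqrt K]$. Sort each slab by the leaves of the receivers, and cut it into beams of rate in $[1/K,2/K]$. In each cutting, the last portion may be lighter. By Lemma 3 there are $O(\sqrt K)$ slabs, and each has $O(\sqrt K)$ beams.

Fix $Q$, and let $J$ be the set of leaves whose path to $Q^*$ contains $Q$. This set is an interval of the leaf order or the complement of one. A link belongs to $G_Q$ exactly when one of its two leaves is in $J$.

At most two slabs have sender leaves both inside and outside $J$. In each slab, at most two beams have receiver leaves both inside and outside $J$. So $O(\sqrt K)$ beams meet $G_Q$ without being contained in it. At most $K\lambda(G_Q)+O(\sqrt K)$ beams are contained in it. ∎

### B. Links along a chain

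A *chain* is a sequence of nested cells of consecutive ranks.

**Lemma 7.** *Suppose that all rates are at least $1/M$, where $M\ge2$. Any set of links whose top cells lie on a chain $P$ can be partitioned into beams so that each cell of $P$ lies in $O(K+\delta^{-1}\log M\log\log g)$ footprints.*

*Proof.* Pick a point $o$ in the smallest cell of $P$. Let $e_i$ be the largest rank $r$ on $P$ such that an endpoint of $i$ is within $4z_r$ of $o$. Then $e_i\ge r_i$, and no cell of $P$ of rank above $e_i$ contains an endpoint of $i$. Represent $i$ by the interval $[r_i,e_i]$. The *load* of a link set at a rank is the total rate of its intervals containing that rank. By Lemma 3, all loads are $O(1)$.

Group the links with $e_i=r_i$ by top cell, and apply Lemma 6. Each cell of $P$ meets the paths of at most one such group, so it lies in $O(K)$ of these footprints.

Every other link has exactly one *near* endpoint $v_i$ within $4z_{e_i}\le\ell_i/32$ of $o$. Call its other endpoint $v_i'$. The link is outward if $v_i=s_i$, and inward otherwise.

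*Types.* Form a graph on the ranks with an edge $\{r_i,e_i\}$ for each remaining link. Its maximum degree is $O(M)$, so it has a proper coloring by strings of $O(\log M)$ bits. The *label* of $i$ is the first position at which the strings of $r_i$ and $e_i$ differ, together with the bit of the string of $r_i$ there. This device is from [10]. Links $i,j$ with the same label satisfy $e_i\ne r_j$.

Let $L_0=1$ and $L_{t+1}=2L_t^{1+\delta}$. The *scale* of $i$ is the value $L=L_t$ with $L_t\le e_i-r_i<L_{t+1}$. There are $O(\delta^{-1}\log\log g)$ scales. For scale $L$, cut the rank axis into half-open *windows* of length $L^{1+\delta}$.

The *type* of $i$ consists of its orientation, label and scale, and the window containing $r_i$. A rank lies in intervals from at most three windows of each scale. It therefore meets $O(\delta^{-1}\log M\log\log g)$ types.

*Layers.* From each type, repeatedly remove a *layer*. This is an inclusion-minimal subset whose load at every rank is at least the smaller of $1/K$ and the current load of the type. A rank at which the type initially has load $\mu$ meets at most $\lceil K\mu\rceil$ layers.

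A layer has load at most $4/K$ everywhere. Indeed, by minimality each of its intervals contains a witness rank at which the layer has load below $2/K$. Among the intervals containing a rank $r$, those with witness at most $r$ all contain the largest such witness. Their total rate is thus below $2/K$. The same holds for those with witness above $r$.

The beams are the connected components of the layers under intersection of intervals. A beam's footprint meets $P$ only at ranks covered by its intervals. Summing over types gives the claimed count. Condition (B1) holds because the top cells are nested and their ranks lie in one window.

*Condition (B2).* We show that links $i,j$ of one beam satisfy

$$d(v_i,v_j')\ge\tfrac12\,\ell_j\,2^{(r_j-e_i)^+}. \tag{7}$$

If $e_i>r_j$, then both $v_i$ and $v_j$ are within $\ell_j/32$ of $o$, which gives (7). If $e_i<r_j$, then $d(v_i,o)>4z_{e_i+1}$, while $d(v_j',o)\le2z_{r_j}\le2z_{e_i+1}$. Hence $d(v_i,v_j')\ge2z_{e_i+1}\ge2^{r_j-e_i}\ell_j$. The labels exclude $e_i=r_j$. This proves (7), and (B2) follows for both orientations.

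*Condition (B3).* Extend each interval to $[r_i,e_i+C_1L]$, where $C_1$ is a large integer constant. If an extended interval contains $x$, then the original one, whose length is at least $L$, contains one of $x,x-L,\dots,x-C_1L$. So the extended intervals have load at most $4(C_1+1)/K$. Allocating time greedily in order of left endpoints gives a schedule of that length in which simultaneously active links have disjoint extended intervals.

Take two links $i,j$ of an active set that are $t$ places apart in rank order. For an outward beam, (6) and (7) give

$$I(i,j)\le2^\kappa\,2^{(y_j-y_i)/L-\kappa(r_j-e_i)^+}.$$

For an inward beam, the same expression bounds $I(j,i)$. If $r_j<r_i$, then $(y_j-y_i)/L\le-C_1t$. If $r_j>r_i$, then $(y_j-y_i)/L\le L^\delta\le L$ and $r_j-e_i\ge C_1Lt$. In both cases the expression is at most $2^{\kappa-C_1t}$. The total at any link is at most $2\sum_{t\ge1}2^{\kappa-C_1t}$, which is below $1/(4\sigma)$ for large $C_1$. ∎

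### C. Partitioning all links

**Lemma 8.** *Suppose that one of the following holds.*

1. *$K\ge g^2$.*
2. *All rates are at least $1/M$, where $M\ge2$, and $K\ge\log^2M+\delta^{-1}\log M\log\log g$.*

*Then the links can be partitioned into beams so that every cell lies in $O(K)$ footprints.*

*Proof.* In case 1, group the links by top cell and apply Lemma 6. A cell meets the paths of at most $g$ groups. By Lemma 3 it lies in $O(K+g\sqrt K)=O(K)$ footprints.

In case 2, each cell lies on $O(M)$ paths. We cut the forest into *pieces*, starting from its roots. The piece rooted at a cell $R$ consists of $R$ and all its descendants that lie on a path $\pi_i$ containing $R$. Every child of a cell of the piece that lies outside the piece starts a new piece. Each piece is a tree with $O(M)$ leaves. Assign each link to the piece containing its top cell. We form beams separately in each piece.

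A path that leaves its own piece enters the root of a child piece, and then stays in that child piece. A footprint consists of cells on paths and cells between top cells. Thus a cell lies only in footprints from its own piece and from the parent piece.

Moreover, if a footprint from a piece $\mathcal T$ contains a cell outside $\mathcal T$, it also contains that cell's nearest ancestor in $\mathcal T$. So it suffices to show that each cell of $\mathcal T$ lies in $O(K)$ footprints from $\mathcal T$.

A *junction* is a cell with at least two children in $\mathcal T$. There are $O(M)$ junctions. Choose a centroid of $\mathcal T$, that is, a cell whose removal leaves at most half of the junctions in each component. The links of the piece whose paths contain this cell form a group. Recurse, with the remaining links, in every component that still has a junction.

There are $O(\log M)$ rounds, and a cell of $\mathcal T$ meets the paths of at most one group per round. Applying Lemma 6 to the groups gives $O(K+\sqrt K\log M)=O(K)$ footprints per cell.

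Deleting the junctions splits $\mathcal T$ into disjoint chains. For each ungrouped link, $\pi_i\cap\mathcal T$ lies in one of them. Apply Lemma 7 to the links of each chain. The resulting footprints meet $\mathcal T$ only in that chain, and add $O(K)$ per cell. ∎

## VI. Power Assignment for Arbitrary Rates

### A. Separating the beams

Let $f(y)=C_f\big(y^\delta+\log(y+2)\big)$ for $y\ge0$. The constant $C_f\ge1$ is chosen in Lemma 10 and does not depend on $\delta$.

Order the beams by nondecreasing $r_B$. A beam $B'$ *conflicts* with an earlier beam $B$ if some endpoint of $B$ is within $2^{f(y)}z_{B'}$ of $Q_{B'}$, where $y=r_{B'}-r_B$. This graded separation, and the count obtained by iterating $f$, adapt the conflict graphs of Halldórsson and Tonoyan [9] from links to beams.

**Lemma 9.** *If every cell lies in $O(K)$ footprints, then the beams can be partitioned into $O(KD)$ conflict-free families, where*

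$$D=\frac{\log\log g}{\log(1/\delta)}+\log^*g .$$

*Proof.* By greedy coloring, it suffices to show that a beam $B'$ conflicts with $O(KD)$ earlier beams. Put $r=r_{B'}$ and $F(Y)=\lceil f(Y)\rceil$.

Consider the conflicting earlier beams with $F(Y)\le y\le Y$, for a given $Y$. Each has an endpoint within $2^{F(Y)}z_r\le z_{r-F(Y)}$ of $Q_{B'}$. Its footprint therefore contains one of $O(1)$ cells of rank $r-F(Y)$. So there are $O(K)$ such beams. For any constant $y_0$, there are also $O(K)$ conflicting earlier beams with $y\le y_0$, since their footprints contain one of $O(1)$ cells of rank $r$.

For $Y\ge1$ we have $F(Y)\le\max\{3C_fY^\delta,\ 3C_f\log(Y+2)\}$. As $\delta\le1/4$, there is a constant $y_0\ge(3C_f)^2$ with $F(Y)<Y$ for all $Y>y_0$. Start at $Y=g$, and replace $Y$ by $F(Y)$ until $Y\le y_0$.

The second term of the maximum is the larger one in $O(\log^*g)$ steps. In any other step, $F(Y)\le\max\{y_0,Y^{2\delta}\}$. Such a step either ends the process or multiplies $\log Y$ by at most $2\delta\le\sqrt\delta$. There are thus $O(D)$ steps, and their ranges $[F(Y),Y]$ cover $(y_0,g]$. ∎

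### B. Powers for a conflict-free family

A beam may have very many senders, so guarding against all of them at once would need too much power. We compensate only the average interference, and drop a link whenever the actual interference is too large.

**Lemma 10.** *If $C_f$ is a large enough constant, the links of a conflict-free family of beams have $T_{\rm fix}=O(1/K)$.*

*Proof.* Let the beams be $B_1,\dots,B_N$, in the order above. By (B3), each $B_a$ has a random subset $X_a$, either empty or a set of its schedule, with $m_i:=\Pr[i\in X_a]\ge K\lambda_i/C_0$. Ranks in $X_a$ are at least $L\ge1$ apart, where $L$ is the scale of $B_a$. Hence

$$\sum_{i\in B_a}m_i2^{-y_i/L}\le2,\qquad\sum_{i\in B_a}\frac{m_i}{(y_i+2)^2}\le1. \tag{8}$$

Write $\zeta_a=z_{B_a}$. Since $\ell_i\le2^{-y_i}\zeta_a$, both orientations satisfy $\ell_i^\kappa\le\hat p_i\le\zeta_a^\kappa2^{-y_i/L}$. So

$$\hat u_i\ge1,\qquad\sum_{i\in B_a}m_i\hat p_i\le2\zeta_a^\kappa. \tag{9}$$

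Let $x_k(v)=d(v,Q_{B_k})$. If $v$ is an endpoint of $B_a$ and $k>a$, then $x_k(v)>2^{f(y)}\zeta_k\ge2\zeta_k$, where $y=r_{B_k}-r_{B_a}$. The beams of the family have distinct top cells. So (2) gives

$$\sum_{k>a}(y+2)^2\,2^{y^\delta}\Big(\frac{\zeta_k}{x_k(v)}\Big)^\kappa\le O(1)\sum_{y\ge0}(y+2)^2\,2^{y^\delta-(\kappa-2)f(y)}\le\varepsilon. \tag{10}$$

By increasing $C_f$, we can make $\varepsilon$ any positive constant, uniformly in $\delta$.

Put $A(a,j)=1$ for $j\in B_a$, and otherwise

$$A(a,j)=\sum_{i\in B_a}\frac{m_i\hat p_i}{\hat u_j\,d(s_i,t_j)^\kappa}.$$

We verify (3) with $m=24\sigma$. Fix $a$, $b$ and $j\in B_b$. For $i\in B_a$ and $k>\max\{a,b\}$, let $x_{ik}\le x'_{ik}$ be the two numbers $x_k(s_i)$ and $x_k(t_j)$. By (9),

$$A(a,B_k)A(k,j)\le2\sum_{i\in B_a}\frac{m_i\hat p_i}{\hat u_j\,(x'_{ik})^\kappa}\Big(\frac{\zeta_k}{x_{ik}}\Big)^\kappa. \tag{11}$$

The triangle inequality gives $d(s_i,t_j)\le3x'_{ik}$.

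*Case $a\ne b$.* Sum (11) over $k$, using (10) for $v=s_i$ and for $v=t_j$. The result is at most $4\cdot3^\kappa\varepsilon A(a,j)$.

*Case $a=b$.* Put $y=r_{B_k}-r_{B_a}$. Let $i^*=j$ if $B_a$ is outward, and $i^*=i$ if it is inward. By (B2), $x'_{ik}\ge\max\{\ell_{i^*}/6,\ \zeta_k\}$. Therefore

$$(\ell_{i^*}/x'_{ik})^\kappa\le6^\kappa\,2^{-2(y_{i^*}-y)^+}.$$

The number $t=\min\{y,y_{i^*}\}$ is at most $L^{1+\delta}$, so $t/L\le t^\delta\le y^\delta$. Thus $y_{i^*}/L\le y^\delta+(y_{i^*}-y)^+$. Together with (6), this yields

$$\frac{\hat p_i}{\hat u_j\,(x'_{ik})^\kappa}\le6^\kappa\,2^{y^\delta}\cdot\begin{cases}2^{-y_i/L}&\text{(outward)},\\ 2^{-(y_i-y)^+}&\text{(inward)}.\end{cases}$$

In the inward case, use $2^{-(y_i-y)^+}\le2(y+2)^2/(y_i+2)^2$. Now sum (11) first over $k$ using (10), and then over $i$ using (8). The result is $O(\varepsilon)$, while $A(a,j)=1$.

So (3) holds for small $\varepsilon$. Take the numbers $q_a$ from Lemma 4, and give link $i\in B_a$ the fixed power $\Gamma q_a\hat p_i$. Choose $\Gamma$ so large that the noise is at most $1/(4\sigma)$ times every signal.

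Draw $X_1,\dots,X_N$ independently, and condition on $j\in X_b$. The expected relative interference on $j$ from the other beams is at most $3/m=1/(8\sigma)$. By Markov's inequality, it is at most $1/(4\sigma)$ with probability at least $1/2$. The beam of $j$ adds at most $1/(4\sigma)$, so in that event $j$ meets its SINR constraint.

Delete from $\bigcup_aX_a$ all links that fail. The remaining set is feasible under the fixed powers, and it contains each link $j$ with probability at least $K\lambda_j/(2C_0)$. ∎

### C. The complete assignment

Let $g=\max\{g(E),2^{16}\}$ and $\gamma=\lceil\sqrt{\log\log g}\,\rceil\ge2$. Set

$$\delta=2^{-\gamma},\qquad K_1=2^{7\gamma},\qquad K_2=2^{5\gamma^2},\qquad K_3=2^{2^{2\gamma^2}}.$$

> **Algorithm 1: Fixed power assignment**
>
> 1. Scale $\lambda$ so that $T_{\rm adj}=1$. Split $E$ by Lemma 2, and treat each aligned set as follows.
> 2. Split the rates in $(1/K_1,1]$ into $7\gamma$ dyadic classes. Apply Lemma 5 to each.
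> 3. Treat the ranges $(1/K_2,1/K_1]$, $(1/K_3,1/K_2]$ and $(0,1/K_3]$ separately, with $K=K_1,K_2,K_3$ respectively. In each range, form beams by Lemma 8, split them into families by Lemma 9, and assign powers by Lemma 10.
> 4. Concatenate all the schedules.

**Theorem 2.** *For every planar link set and rate vector, with $g=\max\{g(E),2^{16}\}$,*

$$T_{\rm fix}(\lambda)=O\big(\sqrt{\log\log g}\big)\cdot T_{\rm adj}(\lambda).$$

*Proof.* We first check that Lemma 8 applies, using $\log\log g\le\gamma^2$ and $\gamma\ge2$.

- In the first range, case 2 holds with $M=K_2$, since $25\gamma^4+5\gamma^42^\gamma\le2^{7\gamma}$.
- In the second range, case 2 holds with $M=K_3$, since $2^{4\gamma^2}+\gamma^22^{\gamma+2\gamma^2}\le2^{5\gamma^2}$.
- In the third range, case 1 holds, since $K_3\ge g^2$.

Each link receives exactly one power. Step 2 takes time $O(\gamma)$. Each range in Step 3 takes time $O(KD)\cdot O(1/K)=O(D)$, and $D\le\gamma+\log^*g=O(\gamma)$. There are $O(1)$ aligned sets. ∎

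A routing of multihop flows induces link rates. Theorem 2 therefore also bounds the loss in end-to-end throughput for given demands, with the routes unchanged.

## VII. A Matching Lower Bound

The construction places small networks inside many nested links. A network inside a link can be active with it only if their signals are similar. We will find nested links whose signals are all far apart. Adjustable powers can follow each of these links in turn, but a fixed power can match only one. The basic building block is the exponential chain of [11].

### A. Construction

Fix $h\ge1$, and let $N_0=2^{Ch}$ for a large integer constant $C$. We build networks $U_0,\dots,U_{h-1}$ on a line. Let $\Delta_s$ be the diameter of $U_s$ divided by its shortest link length. We maintain

$$|U_s|\le N_s,\qquad\log\Delta_s\le N_s. \tag{12}$$

The network $U_0$ is one link of rate $1$. For $s\ge1$, put

$$N=N_{s-1},\qquad M=3^s,\qquad Z=N^{3M},\qquad N_s=Z^2 .$$

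Traverse a complete $N^2$-ary tree of height $M$ depth-first, with a counter that starts at $0$. On entering a non-root vertex $v$, increment the counter and record its value as $a_v$. If $v$ is a leaf, increment it again and record $x_v$. On leaving $v$, increment it and record $e_v$. The network $U_s$ consists of:

- for each non-root vertex $v$, a *tree link* of rate $1/M$ with sender at $Z^{-a_v}$ and receiver at $Z^{-e_v}$;
- for each leaf $v$, a scaled copy of $U_{s-1}$ spanning $[Z^{-x_v},\,Z^{-x_v}(1+1/Z)]$, with its rates unchanged.

Then $|U_s|\le2N^{2M}+N^{2M+1}\le Z$. The counter never exceeds $2Z$, so $\log\Delta_s\le(2Z+1)\log Z+N\le Z^2$. This proves (12). Since $\log N_s=6\cdot3^s\log N_{s-1}$, we have $\log N_{h-1}=2^{O(h^2)}$.

### B. Adjustable powers

**Lemma 11.** *The network $U_{h-1}$ has $T_{\rm adj}\le1$.*

*Proof.* We show by induction that $U_s$ has a schedule on $[0,1)$ in which each active set can be ordered so that every sum in (4) is at most $sc_1/h$. This is clear for $s=0$.

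In $U_s$, activate the tree links of depth $t$ during $[(t-1)/M,\,t/M)$. At the same time, let every copy of $U_{s-1}$ run its own schedule. Regard the active tree links and the copies as units, ordered by their values $a_v$ or $x_v$. Inside each copy, use the order given by induction.

Let $j$ precede $k$ and lie in a different unit. If $k$ is in the copy with counter value $x$, then $\ell_k\le Z^{-x-1}$ and $d(j,k)\ge Z^{-x}/2$. If $k$ is a tree link, then both endpoints of $j$ are at least $Z^{1-a_k}$, because vertices of equal depth have disjoint counter intervals. In both cases $\ell_k/d(j,k)\le2/Z$.

The other units therefore add at most $Z(2/Z)^\kappa\le4/Z\le c_1/h$ to the sum for $j$. Corollary 1 shows that all active sets are feasible. ∎

### C. Fixed powers

**Lemma 12.** *The network $U_{h-1}$ has $T_{\rm fix}\ge h/(2+2^{\kappa+1})$.*

*Proof.* Fix any powers, and a schedule of length $T$ that is feasible under them and serves the rates. We may assume $T\le h$. Call $\log u_i$ the *level* of link $i$. Consider any copy of $U_s$ with $s\ge1$. The estimates below involve only ratios of distances, so we use the coordinates of the construction.

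*A tree link and a link below it can be active together only at similar levels.* Let $i$ belong to the copy of $U_{s-1}$ at a leaf that is $v$ or a descendant of $v$. This copy lies between $t_v$ and $s_v$. Hence $d(s_v,t_i)\le\ell_v$ and $d(s_i,t_v)\le2Z\Delta_{s-1}\ell_i$. If $i$ and $v$ are active together, their SINR constraints give

$$u_i\ge u_v\ge u_i(2Z\Delta_{s-1})^{-\kappa}.$$

Their levels then differ by at most $W:=\kappa\log(2Z\Delta_{s-1})=O(MN)$.

*Few tree links have similar levels.* Take simultaneously active tree links of generation $s$ in this copy whose levels lie in one unit interval. Let $w$ be the one with the leftmost receiver. Every other one, say $v$, has $d(s_v,t_w)\le Z^{-a_v}\le2\ell_v$. So $I(v,w)\ge2^{-\kappa-1}$, and only $O(1)$ such links can be active together. Each must be active for time $1/M$. Hence $O(hM)$ of these tree links have their level in any given unit interval.

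*Choosing nested links.* Walk from the root of the tree to a leaf. At each step, choose a child whose level differs by more than $2W$ from the levels already chosen in this tree. The number of excluded children is

$$M(4W+1)\cdot O(hM)=O(hM^3N).$$

This is less than $N^2$, because $M\le3^h$ and $N\ge2^{Ch}$. The walk therefore succeeds, and gives a set $V_s$ of $3^s$ nested links of total rate $1$.

Start this procedure in $U_{h-1}$, and continue each time in the copy at the leaf reached. We obtain sets $V_{h-1},\dots,V_1$, and finally a single link forming $V_0$.

*Counting time.* A link of $V_0\cup\dots\cup V_{s-1}$ lies below all links of $V_s$. Its level is within $W$ of at most one of their levels, so it is ever active with at most one link of $V_s$. This union has fewer than $3^s/2$ links. Thus some subset $V_s'\subseteq V_s$ of total rate at least $1/2$ is never active with any link of the union. Put $V_0'=V_0$. The sets $V_0',\dots,V_{h-1}'$ are served at disjoint times.

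If $v$ is an ancestor of $w$ in the same tree, then $d(s_v,t_w)\le\ell_v$ and $d(s_w,t_v)\le2\ell_w$. By (1), at most $1+2^\kappa$ links of $V_s$ are active at once. Each $V_s'$ therefore takes time at least $1/(2+2^{\kappa+1})$. ∎

**Theorem 3.** *For every integer $h\ge1$ there are links on a line and a rate vector with rate diversity $h$ such that $n$ and $\log\Delta$ are at most $2^{2^{O(h^2)}}$, and the price of fixed power is at least $h/(2+2^{\kappa+1})$.*

*Proof.* Take $U_{h-1}$, whose rates are $1,3^{-1},\dots,3^{-(h-1)}$. Apply (12) and Lemmas 11 and 12. ∎

**Corollary 2.** *In the model of Section II, the worst-case price of fixed power has the following order as the stated parameter grows.*

| Restriction on the instance | Worst-case price |
|---|---|
| at most $n$ links | $\Theta(\sqrt{\log\log n})$ |
| length diversity at most $g$ | $\Theta(\sqrt{\log\log g})$ |
| length ratio at most $\Delta$ | $\Theta(\sqrt{\log\log\log\Delta})$ |
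| rate diversity at most $h$ | $\Theta(h)$ |

*Proof.* The upper bounds follow from Theorems 1 and 2, since $g(E)\le\min\{n,2+\log\Delta\}$. For each lower bound, take the largest $h$ for which the bounds of Theorem 3 meet the restriction. ∎

## VIII. Related Works

Tassiulas and Ephremides [7] connect throughput maximization with maximum weighted independent sets of links. Zhou et al. [1] give an $O(\log\Delta)$ approximation for that problem with adjustable powers. For given fixed powers, their ratio has a further factor logarithmic in the power ratio. Even, Matsri and Medina [12] approximate multihop throughput for arbitrary given powers. In both works the fixed powers are part of the input, and the benchmark uses the same powers.

Moscibroda and Wattenhofer [11] show that uniform and linear powers can be far worse than power control. Fanghänel et al. [2] prove an $\Omega(n)$ loss for every oblivious assignment, and the loss in terms of $\Delta$ is $\Omega(\log\log\Delta)$ [2], [3]. Halldórsson et al. [13] match the latter bound for unweighted capacity. Halldórsson and Tonoyan match it for scheduling and weighted capacity [4], and for fractional scheduling with general demands [5].

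Oblivious powers are fixed powers, so [5] implies that the price studied here is $O(\log\log\Delta)$. Theorem 2 improves this bound more than exponentially by letting the powers depend on positions and rates. Theorem 3 applies to all fixed assignments, oblivious or not.

With adjustable powers, Kesselheim [6] gives a constant approximation for unweighted capacity, and Halldórsson and Tonoyan [9] give $O(\log^*\Delta)$ approximations for scheduling and weighted capacity. These methods choose new powers for each feasible set. Our debts to them are noted at Lemmas 1, 4 and 9. Shifted grids, centroid decomposition and minimal interval covers are standard tools. The two-pass cutting in Lemma 6 resembles the packing method of [14].

## IX. Conclusion

For planar networks with $\kappa>2$, $\sigma>1$ and no power limit, adjusting the powers in every slot is worth a factor $\Theta(\sqrt{\log\log n})$ in the worst case over the best fixed powers for the given link rates. The gain is unbounded, and it is large only when the rates span many scales.

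Several questions are not settled here. We have not treated a maximum power, general metric spaces, or a requirement that all links of one sender share a power. The lower bound concerns prescribed link rates, so free choice of routes might reduce the price. Finally, the upper bound compares optimal schedules, and we have not tried to optimize its constants or to compute the powers in a distributed way.
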